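# Sharp color bounds and stable set facets for the split-interval coloring polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graph, $c$ consecutive colors, and positive demands $d_v<c$, a split-interval coloring gives each vertex $v$ a set of $d_v$ colors forming at most two intervals, with disjoint sets on adjacent vertices. Delle Donne and Marenco showed that a clique inequality induces a facet of the associated polytope if the clique has no twins and $c$ exceeds the interval chromatic number $\chi_{IC}$ by more than a sum of two demands. We prove that every clique inequality induces a facet as soon as $c\ge\chi_{IC}$, and we give instances where its face is empty for every smaller $c$. For every instance and every clique, we also locate the number of colors needed for facetness within an additive term $14\max_v d_v$. Finally, for $c>\chi_{IC}$, we show that every nontrivial facet of the stable set polytope of a neighborhood yields a facet of the split-interval coloring polytope.

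*Keywords:* interval coloring; stable set polytope; polyhedral combinatorics

## 1. Introduction

Given a graph $G=(V,E)$, positive integer demands $d=(d_v)_{v\in V}$, and the colors $0,\dots,c-1$, an *interval coloring* gives $d_v$ consecutive colors to each vertex $v$ so that adjacent vertices share no color [6]. Motivated by berth allocation, where the service of a ship may be interrupted once, Delle Donne and Marenco [3] introduced the following relaxation.

**Definition 1.** *A* split-interval coloring *gives each vertex $v$ one or two disjoint color intervals of total length $d_v$, so that adjacent vertices share no color. A vertex with one interval is* unsplit.

Let $\chi_{IC}=\chi_{IC}(G,d)$ and $\chi_{SIC}=\chi_{SIC}(G,d)$ be the least numbers of colors for the two kinds of coloring, and let $\Delta=\max_v d_v$. We assume throughout that $c>\Delta$. This holds in every feasible instance without isolated vertices.

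The two intervals of $v$ are represented by two *pieces* $v$ and $v'$, which are *twins* of each other and have *owner* $v$. The pieces form a graph $G'=(V',E')$, in which two distinct pieces are adjacent when their owners are equal or adjacent. We write $\bar u$ for the owner of a piece $u$, and set $d_u=d_{\bar u}$ and $d(K)=\sum_{k\in K}d_k$. A set of pieces is *twin-free* if its members have distinct owners.

The clique and double clique inequalities originate in the work of Marenco and Wagler on the interval coloring polytope [8, 9], and were carried over to split intervals in [3]. By [3, Theorem 1], the clique inequality of a piece $i$ and a clique $K\subseteq N_{G'}(i)$ induces a facet if $K$ is twin-free and
$$c>\chi_{IC}+\max_{k\in K}d_k+\max_{j\in V'\setminus K}d_j .$$
We know of no later improvement. In this work we strengthen that theorem in three ways.

- The condition $c\ge\chi_{IC}$ suffices, with or without twins (Theorem 1). This bound is attained, even by instances where $\chi_{IC}-\chi_{SIC}$ is arbitrarily large (Theorem 3).
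- In every instance, if the inequality can hold with equality using $\tau$ colors, then it induces a facet for all $c\ge\tau+14\Delta$ (Theorem 2). This reaches the range $c<\chi_{IC}$, where splitting is unavoidable.
- Cliques can be replaced by arbitrary stable set inequalities with positive coefficients on a twin-free set of neighbors. For $c>\chi_{IC}$, the result induces a facet if and only if the stable set inequality does (Theorem 4). Here $c=\chi_{IC}$ is not enough.

We also determine when the double clique inequalities of [3, Theorem 2] are valid and facet-inducing for $c\ge\chi_{IC}$, apart from one boundary case (Theorem 5).

Stable set inequalities are a known source of facets for formulations of classical coloring problems whose variables describe color classes (see, e.g., [1, 2, 5]). The formulation studied here has no such variables. Our proofs use the definitions of [3], but none of its results.

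## 2. The split-interval coloring polytope

In the formulation of [3], the piece $u$ receives the colors $[l_u,r_u)=\{l_u,\dots,r_u-1\}$. For each ordered pair $(u,v)$ of adjacent pieces, the binary variable $x_{uv}$ equals $1$ when $u$ *precedes* $v$. Writing $w_u=r_u-l_u$, the constraints are
$$w_v+w_{v'}=d_v\qquad (v\in V),\tag{1}$$
$$r_u\le l_v+c(1-x_{uv})\qquad (uv\in E',\text{ in both orders}),\tag{2}$$
$$x_{uv}+x_{vu}=1\qquad (uv\in E'),\tag{3}$$
$$0\le l_u\le r_u\le c\qquad (u\in V').\tag{4}$$

**Definition 2.** *A* solution *is a point $(l,r,x)$ satisfying (1)–(4), with $l,r$ integer and $x$ binary. The convex hull of the solutions is $P_{SIC}(G,d,c)$.*

A piece $u$ is *null* if $w_u=0$ and *full* if $w_u=d_u$. It *crosses* the position $p$ if $l_u<p<r_u$. Two consequences of (2)–(3) will be used repeatedly.

- The endpoints determine $x_{uv}$, unless $u$ and $v$ are null at the same position. In such a *tie*, both values are feasible, whatever the other $x$-variables are.
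- A null piece can be moved to any position that none of its neighbors crosses, updating $x$ accordingly. If its twin occupies $[p,q)$, then $0,p,q,c$ are such positions.

Let $\mathcal A$ be the affine space defined by (1) and (3). An edge of $G'$ is *outer* if its ends are not twins. As coordinates on $\mathcal A$ we take $l_v,l_{v'},w_v,x_{vv'}$ for each $v\in V$, and one $x$-variable for each outer edge. Thus $\dim\mathcal A=3|V|+|E'|$. An affine function $\lambda$ on $\mathcal A$ is the sum of a constant, one term for each outer edge, and a term
$$\lambda_{\bar v}=\alpha l_v+\alpha' l_{v'}+\beta w_v+\gamma x_{vv'}\tag{5}$$
for each owner. Either twin may play the role of $v$ in (5).

The first lemma rearranges an interval coloring without adding colors.

**Lemma 1 (Block Lemma).** *Let $c\ge\chi_{IC}$.*

*(a) For each $v\in V$ there are split-interval colorings $A_v$ and $B_v$ in which $v$ receives $[0,d_v)$ and $[c-d_v,c)$, respectively. Every neighbor of $v$ is unsplit in both, and starts $d_v$ positions later in $A_v$ than in $B_v$. No interval of $A_v$ crosses $d_v$.*

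*(b) For each edge $uv\in E$ there is a split-interval coloring in which $u$, $v$, and their common neighbors are unsplit, $u$ ends at the position $p$ where $v$ starts, and no interval crosses $p$.*

*Proof.* Let $(I_u)_{u\in V}$ be an interval coloring.

(a) Move the colors of $I_v$ as a block to the front, or to the back, keeping the order of the other colors. For each $u$, both $I_u\cap I_v$ and $I_u\setminus I_v$ become intervals, and we assign these to $u$. The first is empty if $u$ is a neighbor of $v$.

(b) Reflecting the colors if necessary, assume that $I_u$ lies before $I_v$. Let $p$ and $q$ be their right endpoints, and reverse the order of the colors in $[p,q)$. An interval crossing exactly one of $p,q$ becomes two intervals, neither crossing $p$. An interval crossing both is unchanged as a set, and we cut it at $p$. All other intervals remain unsplit, including those of $u$, $v$, and their common neighbors. ∎

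The inequalities of Section 3 bound the size of a set of colors delimited by one or two pieces.

**Definition 3.** *We consider two settings.*

*(a)* One anchor. *Fix $i\in V'$ and $W\subseteq N_{G'}(i)$. Put $\Gamma=[0,l_i)$, $g=l_i$, and $t_k=x_{ik}$ for $k\in W$.*

*(b)* Two anchors. *Fix an outer edge $hi$ and $W\subseteq N_{G'}(h)\cap N_{G'}(i)$. Put $\Gamma=[r_h,l_i)$ if $x_{hi}=1$, and $\Gamma=[0,l_i)\cup[r_h,c)$ otherwise. Put*
$$g=l_i-r_h+c\,x_{ih},\qquad t_k=x_{kh}+x_{ik}-x_{ih}\quad(k\in W).$$

*In both settings, let $z_k=w_k-d_kt_k$. A solution is* flat *if $g=0$ and $z=0$.*

Every solution has $g=|\Gamma|$. Each $z_k$ contains an $x$-variable that appears neither in $g$ nor in any other component of $z$. Hence $g$ and the $z_k$ are linearly independent on $\mathcal A$.

We need three kinds of flat solutions. Start from a split-interval coloring in which the owners of the anchors and of $W$ are unsplit, and choose which piece of each unsplit vertex is null. Ties are broken so that $h$ comes first and $i$ comes last. With one anchor, references to $h$ are ignored and only the first kind is used.

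- In a *left solution*, all null pieces are at $0$, the piece $h$ is null, and $l_i=0$.
- In a *right solution*, all null pieces are at $c$, the piece $i$ is null, and $r_h=c$.
- In a *wrapped solution*, each null piece is at $0$ or at $c$, and $l_i=0$, $r_h=c$.

In each case $g=0$, null pieces of $W$ have $t_k=0$, and full pieces of $W$ have $t_k=1$. So these solutions are flat.

Next, suppose that $k\in W$ is adjacent to all other members of $W$. Take a left solution from $A_{\bar k}$ with $k$ full and the anchors null, and move $i$ to position $d_k$. Call the result $S_k$. It has $g=z_k=d_k$, and all other components of $z$ are zero. If $k'\in W$, let $S_k^+$ be obtained from $S_k$ by moving $k'$ to position $d_k$, preceding $i$. The solutions $S_k$ and $S_k^+$ have the same value of $(g,z)$.

**Lemma 2 (Reduction Lemma).** *Let $c\ge\chi_{IC}$ and, with two anchors, let $c>d_h+d_i$. Let $\lambda$ be an affine function on $\mathcal A$ vanishing at all flat solutions. Suppose that either $W$ is twin-free, or $W$ is a clique and $\lambda(S_k)=\lambda(S_k^+)$ whenever $k,k'\in W$. Then $\lambda$ is a linear combination of $g$ and the $z_k$.*

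*Proof.* Subtracting such a combination preserves the hypotheses. With one anchor, use each $z_k$ to cancel the coefficient of $x_{ik}$, and use $g$ to cancel that of $l_i$. With two anchors, use $z_k$ to cancel the coefficient of $x_{ik}$ if $k\ne i'$, and that of $x_{i'h}$ if $k=i'$. Then use $g$ to cancel that of $x_{ih}$. We show that now $\lambda=0$.

*Step 1: outer edges.* Let $uv$ be an outer edge whose variable does not occur in $g$ or $z$. If $u$ and $v$ are tied in a flat solution, reversing the tie gives another flat solution, so $x_{uv}$ has coefficient zero. Such a solution always exists:

- If neither $u$ nor $v$ is the twin of an anchor, use a left solution from an interval coloring, with $u$, $v$, and the anchors null.
- If $u=i'$ and $v\ne h'$, use a left solution from $A_{\bar i}$, with $i$ full and $v$ null.
- If $u=h'$ and $v\ne i'$, use a right solution from $B_{\bar h}$, with $h$ full and $v$ null.
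- For the edge $h'i'$, use Lemma 1(b) with $h,i$ full and $r_h=l_i=p$, and put all null pieces at $p$. Null pieces of $W$ lie between $h$ and $i$, and full ones lie before both or after both, so this solution is flat.

With one anchor, no outer term remains. With two anchors, only the terms $x_{kh}$ with $k\in W\setminus\{h',i'\}$ may remain, and these variables are zero in every solution used in Step 2.

*Step 2: vertices owning no anchor.* Let $\bar v$ be such a vertex, and write $\lambda_{\bar v}$ as in (5). If $\bar v$ receives $[p,q)$ in a left solution, exchanging its null and full pieces gives
$$\alpha p+\beta d_v=\alpha'p+\gamma.\tag{6}$$

Suppose that $v'\notin W$. In a left solution from an interval coloring with $v$ full, moving $v'$ through $0,p,q,c$ preserves flatness. Therefore
$$0=\alpha'p=\alpha'q+\gamma=\alpha'c+\gamma .$$
Since $d_v<c$, we have $p>0$ or $q<c$, and so $\alpha'=\gamma=0$. If also $v\notin W$, the same argument gives $\alpha=0$, and (6) gives $\beta=0$.

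In the remaining cases we may assume $v\in W$. Left solutions from $A_{\bar i}$ and $B_{\bar i}$, with $i$ null, give (6) for two values of $p$. Hence $\alpha=\alpha'$ and $\beta d_v=\gamma$. If $v'\notin W$, all four coefficients vanish by the previous paragraph. If $v'\in W$, the pair $S_v,S_v^+$ gives $\gamma=-\alpha'd_v$, and the pair $S_{v'},S_{v'}^+$ gives $\gamma=\alpha d_v$. Again all four vanish.

*Step 3: one anchor.* Up to a constant, we now have $\lambda=\alpha'l_{i'}+\beta w_i+\gamma x_{ii'}$. Left solutions from $A_{\bar i}$ and $B_{\bar i}$ with $i$ null give $\alpha'(c-d_i)=0$, so $\alpha'=0$. If $i'\in W$, then $\gamma$ was cancelled at the outset. Otherwise, take a left solution from $A_{\bar i}$ with $i$ full and move $i'$ from $0$ to $c$, which gives $\gamma=0$. Since flat solutions exist with $i$ null and with $i$ full, $\beta=0$. Thus $\lambda$ is constant, and hence zero.

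*Step 4: two anchors.* For $k\in W\setminus\{h',i'\}$, take a wrapped solution from an interval coloring with $h,i,k$ null. Moving $k$ from $0$ to $c$ changes $x_{kh}$ and no other remaining term. So $x_{kh}$ has coefficient zero, and $\lambda=\lambda_{\bar h}+\lambda_{\bar i}$ up to a constant.

Write $\lambda_{\bar i}=\alpha l_i+\sigma l_{i'}+\beta w_i+\gamma x_{ii'}$. Take $A_{\bar i}$ with $h$ null at $c$. We may let $i$ be null at $0$ or at $c$, or let $i'$ be null at $0$ or at $c$. The second choice gives a right solution and the other three give wrapped solutions. All four have the same value of $\lambda_{\bar h}$, so
$$\gamma=\alpha c=\beta d_i=\beta d_i+\sigma c+\gamma .$$
Thus $\lambda_{\bar i}=0$ if $\sigma=0$. The mirror image of this argument, using $B_{\bar h}$ with $i$ null at $0$, shows that $\lambda_{\bar h}=0$ if the coefficient $\rho$ of $l_{h'}$ is zero.

On left solutions with both anchors null, $\lambda$ equals $\sigma l_{i'}+\rho l_{h'}$ plus a constant. Comparing $A_{\bar i}$ with $B_{\bar i}$, and $A_{\bar h}$ with $B_{\bar h}$, gives
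$$\sigma(c-d_i)=\rho d_i,\qquad \rho(c-d_h)=\sigma d_h .$$
This system has determinant $c(c-d_h-d_i)\neq0$. Hence $\sigma=\rho=0$ and $\lambda=0$. ∎

**Corollary 1.** *If $c\ge\chi_{IC}$, then $P_{SIC}(G,d,c)$ is full-dimensional in $\mathcal A$.*

*Proof.* By Lemma 2 with one anchor and $W=\emptyset$, an affine function vanishing on the polytope is a multiple of $l_i$. Some solution has $i$ null at $c$, so the function is zero. ∎

The last tool lets us work with fewer than $\chi_{IC}$ colors. Consider one anchor and a function $f=b\,l_i-\sum_{k\in W}a_kz_k$ with $b>0$. For $R\subseteq V$ containing $\bar i$, let $f_R$ be obtained from $f$ by dropping the terms with $\bar k\notin R$.

**Definition 4.** *A* window *for $R$ consists of an interval $[p,p+m)\subseteq[0,c)$ and a solution for $G-R$ with $c$ colors that uses no color of this interval and has its null pieces at $0$, subject to two conditions.*

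*(i) Each $k\in W$ with $\bar k\notin R$ is full or has $r_k\le p$, and those with $r_k\le p$ satisfy $\sum a_kw_k=bp$.*

*(ii) $P_{SIC}(G[R],d,m)$ is full-dimensional in its own space $\mathcal A$, and $f_R\ge0$ induces a facet of it.*

**Lemma 3 (Window Lemma).** *Suppose that $f\ge0$ is valid for $P_{SIC}(G,d,c)$ and that, for all $u,v\in V$, some set $R\supseteq\{\bar i,u,v\}$ has a window. Then $f\ge0$ induces a facet.*

*Proof.* Given a window, translate any solution for $(G[R],d,m)$ by $p$ and combine it with the fixed solution for $G-R$. Break ties so that null pieces of $G-R$ precede those of $R$. The result is a solution for $G$, and every coordinate involving a piece of $G-R$ is independent of the solution chosen for $G[R]$. By (i), the value of $f$ at the combined solution equals that of $f_R$ at the original one.

Let $\lambda$ vanish on the face of $f\ge0$, and subtract a multiple of $f$ to cancel its coefficient of $l_i$. By (ii), $\lambda$ restricts to a multiple of $f_R$ under the above embedding. This multiple is zero, as it does not involve $l_i$. Thus all coordinates internal to $R$ have coefficient zero. Every coordinate is internal to some $R$, so $\lambda=0$. The face therefore has dimension $\dim\mathcal A-1$, and it is proper by (ii). ∎

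## 3. Valid inequalities

We begin with the clique inequalities, whose validity is due to [3].

**Theorem 1.** *If $i\in V'$ and $K\subseteq N_{G'}(i)$ is any clique of $G'$, then the inequality*
$$l_i\ge\sum_{k\in K}\big(r_k-l_k-d_kx_{ik}\big)\tag{7}$$
*is valid for $P_{SIC}(G,d,c)$. It induces a facet whenever $c\ge\chi_{IC}$.*

*Proof.* With one anchor and $W=K$, the inequality reads $g\ge\sum z_k$. The pieces of $K$ preceding $i$ are disjoint and lie in $[0,l_i)$, and the others have $z_k\le0$. This proves validity. It also shows that equality holds exactly when the pieces of $K$ preceding $i$ tile $[0,l_i)$ and all other pieces of $K$ are full.

Let $c\ge\chi_{IC}$ and let $\lambda$ vanish on the face. The face contains all flat solutions and all solutions $S_k$ and $S_k^+$. By Lemma 2, $\lambda=b_0g-\sum b_kz_k$. Evaluating at $S_k$ gives $b_k=b_0$, so $\lambda$ is a multiple of $g-\sum z_k$. By Corollary 1, the face is a facet. ∎

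Let $\tau(i,K)$ be the least number of colors for which some solution satisfies (7) with equality. Then
$$\chi_{SIC}\le\tau(i,K)\le\min\{\chi_{IC},\ \chi_{SIC}+d_i+d(K)\}.$$
Both upper bounds come from left solutions. For the second, take an optimal split-interval coloring and recolor the owners of $K\cup\{i\}$ with single intervals of new colors.

**Theorem 2.** *The face induced by (7) is empty if $c<\tau(i,K)$, and is a facet of $P_{SIC}(G,d,c)$ if $c\ge\tau(i,K)+14\Delta$.*

*Proof.* The first claim holds by definition. For the second, we build a window for each set $R=\{\bar i,u,v\}$.

Take a solution with $\tau(i,K)$ colors that satisfies (7) with equality, and let $L$ be its value of $l_i$. Call the non-null pieces of $K$ preceding $i$ *tiles*. They partition $[0,L)$, and at most five of them have their owner in $R$. Let $Z$ consist of $L$ and the endpoints of these at most five tiles, so $|Z|\le11$. No piece of $K$ crosses a position in $Z$, because $K\cup\{i\}$ is a clique.

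Delete the pieces of $R$ and set the null pieces aside. For each $s\in Z$ in turn, move all pieces crossing $s$ into a new block of $\Delta$ colors appended on the right. They may overlap there, since they shared a color and are therefore pairwise nonadjacent. This adds at most $11\Delta$ colors and moves no piece of $K$.

Now $Z$ cuts $[0,L)$ into segments whose ends no piece crosses. We may therefore permute these segments, together with their contents. Put last the segments formerly occupied by tiles of $R$. The remaining tiles then partition an initial interval $[0,p)$, and no piece crosses $p$. All other remaining non-null pieces of $K$ are full and lie to the right of $p$.

Insert $m=3\Delta$ unused colors at $p$, and put the null pieces at $0$. In total we use at most $\tau(i,K)+14\Delta$ colors, and condition (i) of Definition 4 holds. Since $m\ge\chi_{IC}(G[R],d)$ and $m>\Delta$, condition (ii) follows from Corollary 1 and Theorem 1. Lemma 3 completes the proof. ∎

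Theorem 2 can apply far below $\chi_{IC}$. Let the vertices of $G$ be the 2-subsets of an $n$-set, $n\ge4$, adjacent when disjoint, and let all demands be $2$. Using each vertex as its own color set gives $\chi_{SIC}\le n$. The chromatic number of $G$ is $n-2$ [7], and every interval of length two contains an odd color, so $\chi_{IC}\ge2n-4$. Yet (7) induces a facet for all $c\ge n+2|K|+30$.

On the other hand, the bound in Theorem 1 cannot be lowered in general.

**Theorem 3.** *For every $m\ge1$ there is an instance with $\Delta=4$, $\chi_{SIC}=10m+1$, and $\chi_{IC}=11m+1$, with a piece $i$ and a twin-free clique $K\subseteq N_{G'}(i)$, such that the face induced by (7) is empty for all $c<\chi_{IC}$.*

*Proof.* Let $Q=\{1,\dots,10\}$ be a clique with unit demands, and let
$$\mathcal T=\big\{\{2,3\},\{3,4\},\{1,2,3\},\{3,4,5\}\big\}.$$
Consider the set $S=\{2,4\}$ and all sets $S=T\cup\{q\}$ with $T\in\mathcal T$ and $q\in Q\setminus T$. For each such $S$, add a vertex $v_S$ with demand $|S|$ and neighborhood $Q\setminus S$. Call the resulting graph $H$, and put $k=v_{\{2,4\}}$.

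Coloring $Q$ in its natural order and giving $v_S$ the colors of $S$ yields a split-interval coloring of $H$ with ten colors. Now insert a new color $*$ between those of $2$ and $3$. Give $v_{T\cup\{q\}}$ the colors of $T$ together with $*$, and give $k$ the color of $2$ together with $*$. This is an interval coloring with eleven colors.

In any split-interval coloring of $H$ with ten colors, $v_S$ receives exactly the colors of $S$. For $T\in\mathcal T$, at most nine colors belong to or are next to the colors of $T$. Let $q\in Q$ have a color outside these. Since the colors of $T\cup\{q\}$ form at most two intervals, those of $T$ are consecutive. It follows that $1,2,3,4,5$ have consecutive colors, in this order or its reverse. In particular, $k$ has two nonconsecutive colors, and both are preceded by the color of $1$ or of $5$.

Let $G$ consist of $m$ copies of $H$ and a vertex $i$ of demand $1$, with all edges between different parts. Let $K$ consist of the $m$ copies of $k$. Different parts use disjoint colors, so $\chi_{SIC}=10m+1$ and $\chi_{IC}\le11m+1$.

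In a solution with $c\le11m$, some copy of $H$ uses exactly ten colors. Deleting all other colors gives a split-interval coloring of $H$ as above. Hence the piece $k$ of this copy has length one, and it is preceded by a color that no piece of $K$ uses. Equality in (7) would require $k$, which is not full, to be part of a tiling of $[0,l_i)$ by pieces of $K$. This is impossible. Therefore $11m+1\le\tau(i,K)\le\chi_{IC}\le 11m+1$. ∎

We now pass from cliques to arbitrary graphs. Let $\mathrm{STAB}(H)$ denote the convex hull of the incidence vectors $\mathbf 1_T$ of the stable sets $T$ of a graph $H$. This polytope is full-dimensional.

**Theorem 4.** *In either setting of Definition 3, let $W$ be nonempty and twin-free, let $a\in\mathbb R^W_{>0}$, and let $b>0$. If $a^\top y\le b$ is valid for $\mathrm{STAB}(G'[W])$, then*
$$b\,g\ge\sum_{k\in W}a_k\big(r_k-l_k-d_kt_k\big)\tag{8}$$
*is valid for $P_{SIC}(G,d,c)$. Moreover:*

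*(a) If $c>\chi_{IC}$, then the converse holds and, when valid, the two inequalities induce faces of the same codimension. In particular, (8) induces a facet if and only if $a^\top y\le b$ does.*

*(b) With one anchor, a facet $a^\top y\le b$ also yields a facet (8) whenever $c>\chi_{SIC}+\chi_{IC}(G[\bar W],d)+3\Delta$, where $\bar W$ is the set of owners of $W$.*

*Proof.* Fix a solution. For each color $s$, let $T_s$ be the set of $k\in W$ whose owner uses $s$. This set is stable because $W$ is twin-free. Put $y=\sum_{s\in\Gamma}\mathbf 1_{T_s}$. We claim that $z\le y$.

If $t_k\ge1$, then $z_k\le0$. If $t_k=0$, then $[l_k,r_k)\subseteq\Gamma$, so $z_k=w_k\le y_k$. The only other possibility is $t_k=-1$, with two anchors. Then $x_{ih}=x_{hk}=x_{ki}=1$, so these three pieces are null at one position. In that case $\Gamma=[0,c)$ and $z_k=d_k=y_k$. This proves the claim.

As in the usual fractional coloring bound, we now sum over the colors:
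$$a^\top z\le a^\top y\le b|\Gamma|=bg .$$
So (8) is valid. Call a stable set $T$ *tight* if $a^\top\mathbf 1_T=b$. Since $a>0$, equality in (8) implies
$$(g,z)=\sum_{s\in\Gamma}(1,\mathbf 1_{T_s}),\quad\text{with every }T_s\text{ in the sum tight.}\tag{9}$$

(a) We first show that, for each stable set $T\subseteq W$, some solution has $(g,z)$ equal to a positive multiple of $(1,\mathbf 1_T)$. If $T$ contains the twin $k$ of an anchor, then $k$ is adjacent to all other members of $W$. So $T=\{k\}$, and $S_k$ is such a solution.

Otherwise, take an interval coloring that avoids color $0$, and form a left solution in which the anchors and the members of $T$ are null. Give each $k\in T$ the interval $[0,1)$, shorten its twin by one color, and move $i$ to position $1$. The shortened pieces are neither anchors nor members of $W$. The resulting solution has $(g,z)=(1,\mathbf 1_T)$.

Evaluating (8) at these solutions proves the converse validity statement. Now assume both inequalities valid. The face of (8) contains all flat solutions, and with two anchors we have $c>\chi_{IC}\ge d_h+d_i$. By Lemma 2, every affine function vanishing on this face has a unique expression $b_0g-\sum b_kz_k$.

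By (9) and the solutions just constructed, such a function vanishes on the face if and only if $b_0=\sum_{k\in T}b_k$ for every tight $T$. This is exactly the condition for $b_0-\sum b_ky_k$ to vanish on the face of $a^\top y\le b$. The two spaces of equations therefore have the same dimension. By Corollary 1, the codimensions agree.

(b) For $u,v\in V$, take $R=\bar W\cup\{\bar i,u,v\}$, $p=0$, and
$$m=\chi_{IC}(G[R],d)+1\le\chi_{IC}(G[\bar W],d)+3\Delta+1 .$$
Color $G-R$ with the next $\chi_{SIC}$ colors. By part (a) and Corollary 1, applied to $G[R]$, this is a window. Lemma 3 applies. ∎

Every facet of a stable set polytope, other than a nonnegativity constraint, has nonnegative coefficients and remains a facet for the subgraph induced by its support. So, for $c>\chi_{IC}$ and $i\in V$, every such facet of $\mathrm{STAB}(G[N_G(i)])$ gives a facet of $P_{SIC}(G,d,c)$, for arbitrary demands. For example, an induced cycle $W$ of length $2q+1$ in $N_G(i)$ gives the facet
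$$q\,l_i\ge\sum_{k\in W}(r_k-l_k-d_kx_{ik}).$$

**Proposition 1.** *In Theorem 4(a), the hypothesis $c>\chi_{IC}$ cannot be weakened to $c\ge\chi_{IC}$.*

*Proof.* Let $W$ be the cycle $1,2,3,4,5$. Add a vertex $u$ adjacent to $1,2,3$ and a vertex $i$ adjacent to all others, and let all demands be $1$. Then $\chi_{IC}=4$. With four colors, $1$ and $3$ have the same color, since both are adjacent to the whole triangle $\{2,u,i\}$. By (9), the face of $2l_i\ge\sum_{k\in W}z_k$ also satisfies $z_1=z_3$. By Corollary 1 it is not a facet, although $\sum_{k\in W} y_k\le2$ induces a facet of $\mathrm{STAB}(G[W])$. ∎

The inequalities (8) can be stronger than the clique-based ones by an unbounded factor. Call an inequality *clique-supported* if the owners of the pieces appearing in it form a clique of $G$. The model constraints and the clique and double clique inequalities are all of this kind.

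**Proposition 2.** *For every $M$ there are an instance with $c>\chi_{IC}$ and a point with $l_i=2$ that satisfies every valid clique-supported inequality, while an inequality (8) requires $l_i\ge M$ at the same value of $z$.*

*Proof.* There is a triangle-free graph $H$ whose stability number satisfies $\alpha(H)\le|V(H)|/M$ [4]. Form $G$ by adding a universal vertex $i$, and take unit demands and $c=|V|+2$. Put all pieces $v'$, $v\in V$, null at $c$ in a fixed order, and give $i$ the color $2$. For $k\in W=V(H)$, set $l_k=\frac12$, $w_k=1$, and $x_{ki}=1$. Set $x_{uv}=\frac12$ on the edges of $H$.

A clique of $G$ contains at most two vertices of $H$. On its variables, our point is the midpoint of two solutions that differ by exchanging the colors $0$ and $1$ on those vertices. So the point satisfies every valid clique-supported inequality. It has $z_k=1$ for all $k\in W$, so (8) with $a=\mathbf 1$ and $b=\alpha(H)$ requires $l_i\ge M$. ∎

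We finish with the double clique inequalities.

**Theorem 5.** *Let $hi$ be an outer edge, let $K\subseteq N_{G'}(h)\cap N_{G'}(i)$ be any clique, and suppose that $c\ge\chi_{IC}$ and $c>d_h+d_i$. The inequality*
$$l_i-r_h\ge\sum_{k\in K}\big(r_k-l_k-d_k(x_{kh}+x_{ik})\big)-(c-d(K))\,x_{ih}\tag{10}$$
*is valid for $P_{SIC}(G,d,c)$ if and only if $c\ge d(K)$, and in that case it induces a facet.*

*Proof.* With two anchors and $W=K$, the inequality reads $g\ge\sum z_k$. Suppose that $c\ge d(K)$ and fix a solution. If no $t_k$ equals $-1$, the pieces with $t_k=0$ are disjoint subsets of $\Gamma$, and the others have $z_k\le0$. If some $t_k$ equals $-1$, then $g=c$, as in the proof of Theorem 4. Moreover, $z_k\le d_k$ for every $k\in K$, since $t_k=-1$ forces $w_k=0$. In both cases (10) holds.

Conversely, take a left solution with both anchors null and reverse the tie between them. This gives $g=c$ and $z_k=d_k$ for all $k\in K$, so validity requires $c\ge d(K)$.

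Finally, the face contains all flat solutions and all $S_k$ and $S_k^+$. By Lemma 2, an affine function vanishing on it has the form $b_0g-\sum b_kz_k$, and $S_k$ gives $b_k=b_0$. By Corollary 1, the face is a facet. ∎

The hypothesis $c>d_h+d_i$ is automatic if $\bar h$ and $\bar i$ have a common neighbor. The condition $c\ge d(K)$ is automatic if $K$ is twin-free. With twins it is a real restriction, which should be added to the validity statement of [3, Theorem 2]. For instance, (10) fails for a triangle with $d_h=d_i=1$, $d_k=3$, $c=5$, and $K=\{k,k'\}$.

## 4. Concluding remarks

For positive demands smaller than $c$, the clique inequalities induce facets as soon as an ordinary interval coloring exists. One more color brings in all nontrivial stable set facets of the neighborhoods. A point with $g>0$ violates (8) exactly when $z/g$ violates $a^\top y\le b$, so separation routines for stable sets can be reused for this formulation.

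We have not tried to optimize the constant $14$ in Theorem 2, and the exact facet threshold of an individual instance below $\chi_{IC}$ remains undetermined. It would also be of interest to characterize the facets of the form (8) when $W$ contains twins and is not a clique.
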